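# CERTAINTY EQUIVALENTS FREE OF DEMAND PARADOXES UNDER INDEPENDENT RISKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An investor divides his capital between two assets with independent bounded returns of either sign, and may sell some of the second asset short. Among all continuous, monotone, diversifying preferences over distributions, we determine those for which a stochastic improvement of the first asset never lowers its share. They are the mixtures of the mean, the worst case, and uniform averages of exponential certainty equivalents. One further prediction of expected utility, that diluting a gamble leaves its demand unchanged, singles out a one-parameter family. Its demand for a single risky asset is inversely proportional to the Aumann–Serrano index of riskiness.

**KEY WORDS:** Certainty Equivalent, Comparative Statics, Stochastic Dominance, Portfolio Selection, Law of Supply

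## 1. INTRODUCTION

A theory of choice that is used for prediction should give simple effects the right sign. The **expected utility** (EU) model sometimes does not. A risk-averse investor may buy less of a safe asset when its return rises, and less of a risky asset when its return becomes stochastically larger [6]. He may buy more of an asset because it has become riskier [16]. A competitive firm may cut its output when the price goes up [17].

Two remedies are customary. One restricts the utility and its domain: with two independent nonnegative returns and no fixed cost, relative risk aversion at most 1 suffices for first-order improvements [9]. The other restricts the change in distribution, for example to likelihood-ratio improvements [11]. The exact condition for one risky asset is in [7].

Ben-Tal and Ben-Israel [2] proposed a third remedy, which is to change the criterion. They used the **optimized certainty equivalent** (OCE) of [3],

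$$S_U(Z)=\sup_z\{z+EU(Z-z)\},\tag{1.1}$$

and showed that it responds correctly to *sure* increases in prices and returns. For *stochastic* improvements, however, every smooth, strictly concave $U$ fails (Proposition 1 below). This leaves the question behind their proposal: which criteria, if any, are free of the paradoxes?

We answer it for the portfolio problem

$$\max_{0\le a\le \ell}\ S\big(aX+(1-a)Y\big),\tag{1.2}$$

where $X,Y$ are independent bounded random variables (RV's) of either sign. The criterion $S$ is the certainty equivalent (CE) of any continuous, monotone, diversifying preference, as defined in §2. No functional form or differentiability is assumed. We require either $\ell>1$, so that some short selling is possible, or $\ell=1$ and nonincreasing absolute risk aversion. Put

$$K_\theta(Z)=-\frac1\theta\log Ee^{-\theta Z},\qquad A_\alpha(Z)=\frac1\alpha\int_0^\alpha K_\theta(Z)\,d\theta .\tag{1.3}$$

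The main result, Theorem 1, is the following correspondence.

| The share of $X$ never falls under | if and only if $S$ is |
|---|---|
| sure increments of $X$ | shift additive |
| likelihood-ratio improvements of $X$ | a mixture of the $K_\theta$, $0\le\theta\le\infty$ |
| first-order improvements of $X$ | a mixture of the $A_\alpha$, $0\le\alpha\le\infty$ |

The criteria in the last row also respond correctly to reductions in risk, for any number of independent activities. Among them, only the $A_\alpha$ with $0<\alpha<\infty$ keep the EU prediction that diluting a gamble does not change a positive, finite demand for it. For such an investor the demand for a gamble $X$ is $1/(\alpha R(X))$, where $R$ is the index of Aumann and Serrano [1]. In this sense the program of [2] has exactly one solution, up to the unit of money.

The closest earlier work is as follows.

- Mu, Pomatto, Strack and Tamuz [13] represent the monotone CE's that are additive over independent risks. We use their theorem. Additivity is not assumed here, but deduced from the sign of one demand response.
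- Goovaerts, Kaas, Laeven and Tang [8] observed that mixed exponential premiums are unimodal mixtures of Esscher premiums. We apply this observation to the marginal value of an asset.
- Machina [12] and Quiggin [15] carry comparative statics from EU over to other models. The preprint [10] argues in the opposite direction, as we do, and obtains additive CE's from monotone choice. Its hypotheses concern general state-dependent payoffs, whereas Theorem 1 uses only the linear problem (1.2).
- Axioms for the OCE itself are given in [4].

The criteria are introduced in §2, and their marginal functionals in §3. The main theorem is proved in §4. Section 5 treats the competitive firm, and §6 the Arrow model. In §7 we measure the size of the paradox for other criteria.

## 2. AVERAGED CERTAINTY EQUIVALENTS

All RV's are bounded and defined on an atomless probability space. We write $\min Z$ and $\max Z$ for the essential bounds of $Z$. A **certainty equivalent** is a real functional $S$ with the following properties.

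**(C1)** $S(Z)$ depends only on the distribution of $Z$, $S(c)=c$ for constants, and $S(\hat Z)\ge S(Z)$ if $\hat Z\ge Z$.

**(C2)** For each $Z$, the function $c\mapsto S(Z+c)$ is continuous and strictly increasing.

These imply continuity in the supremum norm. The CE is **diversifying** if also

**(C3)** $S(\lambda Z+(1-\lambda)W)\ge\min\{S(Z),S(W)\}$ for $0\le\lambda\le1$.

It is **shift additive** if $S(Z+c)=S(Z)+c$ for all constants $c$, and **additive** if $S(Z+W)=S(Z)+S(W)$ for independent $Z,W$. A diversifying, shift additive CE is concave, as is seen by applying (C3) to $Z-S(Z)$ and $W-S(W)$.

Diversifying CE's include the classical $U^{-1}EU$ for concave, strictly increasing $U$ on the real line. Up to sign, they also include all normalized law-invariant convex risk measures, and hence the OCE's.

A diversifying CE is **risk averse**:

$$S(Z)\le EZ.\tag{2.1}$$

Indeed, if $Z$ takes $n$ equally likely values, its $n$ cyclic rearrangements have average $EZ$, and (C3) applies. A general $Z$ is stochastically dominated by such RV's with means tending to $EZ$.

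Extend (1.3) by continuity to the extended real line, so that $K_0=A_0=E$, $K_\infty=A_\infty=\min$ and $K_{-\infty}=A_{-\infty}=\max$. The function $\theta\mapsto K_\theta(Z)$ is decreasing, strictly so if $Z$ is nondegenerate. For a probability measure $\mu$ on $[-\infty,\infty]$ put

$$S_\mu(Z)=\int K_\theta(Z)\,\mu(d\theta).$$

We use the following result, in which the sign of the parameter is opposite to that in its source.

**THEOREM A** ([13, Theorem 1]). *A functional satisfying (C1) is additive if and only if it equals $S_\mu$ for some probability measure $\mu$ on $[-\infty,\infty]$. The measure is unique.*

If $\mu$ is carried by $[0,\infty]$, then $S_\mu$ is concave. Conversely,

$$S_\mu\le E\quad\Longrightarrow\quad\mu([-\infty,0))=0.\tag{2.2}$$

To see this, let $Z$ be the indicator of an event of probability $p\in(0,1)$. As $t\to\infty$, $S_\mu(tZ)/t$ tends to $\mu([-\infty,0))+p\mu(\{0\})$. This limit is at most $p$, and $p$ is arbitrarily small.

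An **averaged certainty equivalent** (ACE) is a functional

$$S(Z)=\int_{[0,\infty]}A_\alpha(Z)\,\nu(d\alpha),\tag{2.3}$$

where $\nu$ is a probability measure. Define the **tail** of $\mu$ by

$$T(b)=\mu((b,\infty]),\qquad b>0.$$

For $\mu$ on $[0,\infty]$,

$$S_\mu\text{ is an ACE}\iff T\text{ is convex}.\tag{2.4}$$

This is Khinchine's description of unimodal distributions. Mixtures of uniform distributions on intervals $[0,\alpha]$, together with atoms at $0$ and $\infty$, have convex tails. Conversely, if $T$ is convex, then $\mu$ has a nonincreasing density $m$ on $(0,\infty)$. We take $\nu(d\alpha)=-\alpha\,dm(\alpha)$ there, and give $\nu$ the atoms of $\mu$ at $0$ and $\infty$.

We consider five ways in which $\hat Z$ may **improve** $Z$.

1. *Sure increment:* $\hat Z=Z+c$ with $c>0$.
2. *Likelihood ratio:* the distributions have densities $g,\hat g$, with respect to some measure, such that $g(x)\hat g(y)\ge g(y)\hat g(x)$ for $x<y$.
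3. *First order:* $P(\hat Z>x)\ge P(Z>x)$ for all $x$.
4. *Risk reduction:* $Z$ is a mean-preserving spread of $\hat Z$.
5. *Laplace:* $K_\theta(\hat Z)\ge K_\theta(Z)$ for all $\theta\in[0,\infty]$.

Each of 1 and 2 implies 3, and each of 3 and 4 implies 5. Note that $Z$ improves the constant $\min Z$, and $\max Z$ improves $Z$, in the likelihood-ratio sense. So does a larger constant improve a smaller one.

## 3. MARGINAL FUNCTIONALS

The **Esscher mean**

$$H_\theta(Z)=\frac{EZe^{-\theta Z}}{Ee^{-\theta Z}},\qquad H_{\pm\infty}=K_{\pm\infty},$$

is continuous and nonincreasing in $\theta$, and lies between $\min Z$ and $\max Z$. Differentiating under the integral gives the **marginal functional** of $S_\mu$,

$$M_q(Z):=\frac{d}{dq}S_\mu(qZ)=\int H_{q\theta}(Z)\,\mu(d\theta),\qquad q>0.\tag{3.1}$$

It is shift additive, and $M_{qs}(Z)=M_q(sZ)/s$ for $s>0$. Since $\int_0^\alpha H_\theta\,d\theta=\alpha K_\alpha$, the marginal functional of the ACE (2.3) is

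$$M_q(Z)=\int K_{q\alpha}(Z)\,\nu(d\alpha).\tag{3.2}$$

Thus the marginal value of an ACE is itself a CE, and it respects Laplace improvements.

Let $T_*$ be the greatest convex minorant of $T$ on $(0,\infty)$. It takes values in $[0,1]$, so it is nonincreasing and continuous. It is therefore the tail of a probability measure $\mu_*$ on $[0,\infty]$, and $S_{\mu_*}$ is an ACE.

**LEMMA 1.** *Let $\mu$ be carried by $[0,\infty]$ and let $0<r\le1$. The following are equivalent.*

*(a) $T(b/r)\le T_*(b)$ for all $b>0$.*

*(b) $M_r(\hat Z)\ge M_1(Z)$ for all Laplace improvements.*

*(c) The same inequality holds for all first-order improvements.*

*(d) The same inequality holds for all risk reductions.*

*The implication (c) $\Rightarrow$ (a) holds also for $\mu$ on $[-\infty,\infty]$.*

For $r=1$, condition (a) says that $T$ is convex, and its equivalence with (c) can also be deduced from [8] and [13]. Two-point RV's with exponentially rare outcomes are used in [13]. The proof below adds a third point.

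**PROOF.** (a) $\Rightarrow$ (b). The function $T(\cdot/r)$ is the tail of the image of $\mu$ under $\theta\mapsto r\theta$. Let $M^*$ be the marginal functional of $S_{\mu_*}$. Since $H_\theta$ is nonincreasing in $\theta$, the inequalities $T(\cdot/r)\le T_*\le T$ give $M_r\ge M_1^*\ge M_1$. By (3.2),

$$M_r(\hat Z)\ge M_1^*(\hat Z)\ge M_1^*(Z)\ge M_1(Z).$$

Clearly (b) implies (c) and (d).

(c) $\Rightarrow$ (a). Fix $0<b_1<b_2$ and $0<\lambda<1$, and put $b=\lambda b_1+(1-\lambda)b_2$. For large $n$ let

$$Z_n=\begin{cases}-n&\text{with probability }e^{-bn},\\ -\lambda n&\text{with probability }e^{-\lambda b_1n},\\ 0&\text{otherwise.}\end{cases}$$

Obtain the first-order improvement $\hat Z_n$ by replacing the outcome $-\lambda n$ with $0$.

In $H_\theta(Z_n)$, the unnormalized weights of the three outcomes have exponential growth rates

$$\lambda(\theta-b_1)+(1-\lambda)(\theta-b_2),\qquad \lambda(\theta-b_1),\qquad 0.$$

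The largest rate dominates. Hence, for $\theta\notin\{b_1,b_2,b/r\}$, including $\theta=\pm\infty$,

$$\frac{H_\theta(Z_n)}n\to-\lambda 1_{\{\theta>b_1\}}-(1-\lambda)1_{\{\theta>b_2\}},\qquad \frac{H_{r\theta}(\hat Z_n)}n\to-1_{\{\theta>b/r\}}.$$

If none of the three exceptional points is an atom of $\mu$, bounded convergence and (c) give

$$T(b/r)\le\lambda T(b_1)+(1-\lambda)T(b_2).\tag{3.3}$$

The restriction on atoms is removed by adding a small $\epsilon>0$ to $b_1$ and $b_2$ and using the right continuity of $T$. Inequality (3.3) is trivial for $b_1=b_2$. For fixed $b$, the infimum of its right side is $T_*(b)$, which proves (a).

(d) $\Rightarrow$ (a). Keep $\hat Z_n$, and replace the outcome $0$ of $Z_n$ with the number $\delta_n>0$ that makes the two means equal. Then $Z_n$ is obtained by spreading the atom of $\hat Z_n$ at $0$. Since $\delta_n\to0$, the limits above are unchanged. □

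## 4. INVESTMENT IN TWO INDEPENDENT ASSETS

Fix $\ell\ge1$ in (1.2). A **paradox** consists of RV's $X,\hat X,Y$, with $Y$ independent of $X$ and of $\hat X$, such that $\hat X$ improves $X$ and yet every optimal share for $(\hat X,Y)$ is smaller than every optimal share for $(X,Y)$.

**Nonincreasing absolute risk aversion** means that

$$S(Z+c)\ge S(Z)+c\qquad\text{for all }Z\text{ and all }c\ge0.\tag{4.1}$$

**THEOREM 1.** *Let $S$ be a diversifying CE. Suppose that $\ell>1$, or that $\ell=1$ and (4.1) holds.*

*(a) There is no paradox under sure increments if and only if $S$ is shift additive.*

*(b) There is no paradox under likelihood-ratio improvements if and only if $S=S_\mu$ with $\mu$ on $[0,\infty]$.*

*(c) There is no paradox under first-order improvements if and only if $S$ is an ACE.*

*In each case, when the condition holds, the improvement lowers neither the smallest nor the largest optimal share. For an ACE this is true of every Laplace improvement.*

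The proof uses portfolios in which one asset has a small share.

**LEMMA 2.** *Let $S$ be a concave, shift additive CE. Suppose that $f(u)=S(W+uB)$ is differentiable at $t$, and let $\pi\ne f'(t)$. Put*

$$h_\eta(u)=S\big((1-\eta u)W+u(B-\pi)\big).$$

*For all small $|\eta|$, the maximizers of $h_\eta$ on any interval with $t$ in its interior lie to the right of $t$ if $f'(t)>\pi$, and to the left if $f'(t)<\pi$.*

**PROOF.** The functions $h_\eta$ are concave, and tend pointwise to $h_0(u)=f(u)-\pi u$. If $f'(t)>\pi$, then $h_0(t+\delta)>h_0(t)$ for some $\delta>0$. The same holds for $h_\eta$ when $|\eta|$ is small, so its right derivative at $t$ is positive. The other case is symmetric. □

Here $h_\eta(u)$ is the value of holding the share $1-\eta u$ in the asset $W$ and the share $\eta u$ in the asset $(B-\pi)/\eta$.

**PROOF OF THEOREM 1.** *Sufficiency.* It is enough to show that the new objective minus the old one is nondecreasing in $a$. For then, if $a$ is optimal before the change and $\hat a<a$ is optimal after it, both are optimal in both problems.

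In (a) the difference is $ac$. In (b) and (c) it is $S(a\hat X)-S(aX)$, by additivity, with derivative $M_a(\hat X)-M_a(X)$.

In (b), multiplying both densities by $e^{-\theta x}$ preserves the likelihood-ratio order, and that order implies the order of the means. So $H_\theta(\hat X)\ge H_\theta(X)$, and the derivative is nonnegative by (3.1). For an ACE it is nonnegative under every Laplace improvement, by (3.2).

*Necessity, Step 1: shift additivity.* We only raise the return of a safe asset, which is an improvement in all three senses. The aim is to exclude income effects.

Fix an RV $B$. For real $k$ and $t$, let $c_k(t)$ be the unique $c$ with $S(tB+c)=k$. Then $c_k(0)=k$, and $c_k$ is convex by (C3).

Let $k<\hat k$, and let $t_0>0$ be a point where $c_k$ and $c_{\hat k}$ are both differentiable. Suppose their slopes there differ, and choose $p$ strictly between the two. For small $\eta\neq0$ put

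$$\Delta=\frac{c_{\hat k}(t_0)-c_k(t_0)}{1-\eta t_0}>0,$$

$$X=c_k(t_0)-pt_0,\qquad \hat X=X+\Delta,\qquad Y=X+\frac{B+p}{\eta}.$$

With $a=1-\eta t$, the portfolios before and after the change are

$$tB+c_k(t_0)+p(t-t_0)\qquad\text{and}\qquad tB+c_{\hat k}(t_0)+(p-\eta\Delta)(t-t_0).$$

In the $(t,c)$ plane these are two lines, which cross the graphs of $c_k$ and $c_{\hat k}$ respectively at $t_0$. For small $|\eta|$, both slopes lie strictly between $c_k'(t_0)$ and $c_{\hat k}'(t_0)$.

Suppose a line crosses such a convex graph with a slope greater than the graph's. It is then below the graph for all $t<t_0$, and above it just to the right of $t_0$. By (C2), all maximizers of $S$ on the feasible part of the line have $t>t_0$, provided $t_0$ is interior to that part. If the slope is smaller, all maximizers have $t<t_0$.

If $c_{\hat k}'(t_0)<c_k'(t_0)$, take $\eta>0$, so that $0<1-\eta t_0<1$. The optimal $t$ moves from the left of $t_0$ to the right, and $a$ falls. This is a paradox. Hence $c_{\hat k}'\ge c_k'$ almost everywhere on $(0,\infty)$, and integration gives

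$$c_{\hat k}(1)-\hat k\ \ge\ c_k(1)-k.\tag{4.2}$$

If $\ell>1$ and $c_{\hat k}'(t_0)>c_k'(t_0)$, take $\eta<0$, so that $1<1-\eta t_0<\ell$. The optimal $t$ moves from right to left, and again $a$ falls. So equality holds in (4.2).

If instead (4.1) holds, then $S(B+c_k(1)+\hat k-k)\ge\hat k$, which also gives equality in (4.2).

Thus $c_k(1)-k$ does not depend on $k$. At $k=S(B)$ it equals $-S(B)$. Therefore $S(B+k-S(B))=k$ for all $k$, and $S$ is shift additive. This proves (a). It also shows that $S$ is concave in cases (b) and (c).

*Step 2: additivity.* Let $\hat W$ be a likelihood-ratio improvement of $W$, with each independent of $B$. Write $f_W(u)=S(W+uB)$. Suppose that

$$f_W'(t)<\pi<f_{\hat W}'(t)$$

at some $t>0$ where both derivatives exist. For small $\eta>0$ take

$$X=W,\qquad\hat X=\hat W,\qquad Y=(B-\pi)/\eta,\qquad a=1-\eta u.\tag{4.3}$$

By Lemma 2, the optimal $u$ moves from the left of $t$ to the right, which is a paradox. Hence $f_{\hat W}'\le f_W'$ almost everywhere on $(0,\infty)$, and

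$$S(\hat W+B)-S(\hat W)\le S(W+B)-S(W).$$

Apply this to the pairs $(W,\max W)$ and $(\min W,W)$. By shift additivity,

$$S(B)\le S(W+B)-S(W)\le S(B).$$

So $S$ is additive. Theorem A, (2.1) and (2.2) now prove (b).

*Step 3: convexity of the tail.* Under the hypothesis of (c) we have $S=S_\mu$, by (b). Suppose that $M_1(\hat Z)<\pi<M_1(Z)$ for a first-order improvement $\hat Z$ of $Z$. Take

$$X=2(Z-\pi),\qquad\hat X=2(\hat Z-\pi),\qquad Y=0.\tag{4.4}$$

At $a=\frac12$ the concave objective has positive derivative before the change and negative derivative after it. This is a paradox. So condition (c) of Lemma 1 holds with $r=1$, the tail is convex, and $S$ is an ACE by (2.4). □

Excluding the Fishburn–Porter paradox therefore excludes the Rothschild–Stiglitz paradox as well. There is a converse.

**THEOREM 2.** *Let $S$ be a diversifying, shift additive CE, and let $\ell>1$. There is no paradox under risk reductions if and only if $S$ is an ACE.*

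**PROOF.** Sufficiency is part of Theorem 1. For necessity, use (4.3) with $\hat W=EW$. The choice $\eta>0$ gives $f_{\hat W}'\le f_W'$ almost everywhere, as before. The choice $\eta<0$ is feasible because $\ell>1$. It makes $a$ increasing in $u$, and so gives the opposite inequality.

Hence $S(W+B)-S(W)=S(B)$, and $S=S_\mu$ with $\mu$ on $[0,\infty]$. Now repeat Step 3, using condition (d) of Lemma 1. □

**REMARKS**

(a) *Familiar criteria.* The classical CE is shift additive only for linear or exponential utility [14]. The exponential has $\mu=\delta_\theta$, whose tail is not convex. So the only EU criterion in Theorem 1(c) is the mean.

A positively homogeneous $S_\mu$ has $\mu((0,\infty))=0$, since otherwise $S_\mu(qZ)/q$ decreases strictly in $q$ for nondegenerate $Z$. So every law-invariant coherent risk measure has paradoxes, except for mixtures of the mean and the worst case. This includes expected shortfall.

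(b) *Signs of returns.* Allowing returns of either sign is the same as allowing positive returns and an arbitrary fixed cost. For shift additive $S$ the fixed cost is irrelevant, and the theorems hold with positive returns only. For general $S$ the distinction matters, by [9].

(c) *The hypothesis on $\ell$ cannot be omitted.* Let $\lambda:\mathbb R\to(0,1)$ be continuous and strictly decreasing, and let $S(Z)$ be the root $k$ of

$$\lambda(k)EZ+(1-\lambda(k))\min Z=k.$$

This is a diversifying CE that is not shift additive. For independent $X,Y$ and $Z=aX+(1-a)Y$, the left side is affine in $a\in[0,1]$. So when $\ell=1$ it is optimal to hold only the asset with the larger CE, and there is no first-order paradox.

(d) *Independence cannot be omitted.* Suppose paradoxes are excluded for all joint distributions with $\hat X\ge X$. Then Step 2 applies to all pairs $W,B$, so $S(Z)+S(-Z)=0$. By (2.1), $S=E$.

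## 5. THE COMPETITIVE FIRM AND THE LAW OF SUPPLY

A firm sells $n$ products at independent prices $P_1,\dots,P_n$. Its **technology** is a nonempty compact set of **plans** $(q,c)\in\mathbb R_+^n\times\mathbb R$, where $q$ is the output vector and $c$ is the cost net of initial wealth. The firm maximizes

$$S\Big(\sum_i q_iP_i-c\Big).$$

The signs of the prices are immaterial, since a constant added to a price can be absorbed in the cost. A paradox is defined as in §4, with $P_1$ and $q_1$ in place of $X$ and $a$. Under certainty no technology produces one. This is the **law of supply**.

**THEOREM 3.** *(a) Let $S$ be an ACE. For every $n$ and every technology, a Laplace improvement of $P_1$ lowers neither the smallest nor the largest optimal $q_1$.*

*(b) Let $S$ be any CE, not necessarily diversifying or risk averse. No technology with $n=2$ has a paradox under first-order improvements if and only if $S=\int A_\alpha\,\nu(d\alpha)$ for a probability measure $\nu$ on $[-\infty,\infty]$.*

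**PROOF.** For an additive $S$, the objective changes by $S(q_1\hat P_1)-S(q_1P_1)$. Formula (3.2) holds also for $\nu$ on $[-\infty,\infty]$, and every $K_\theta$ respects first-order improvements. So the change is nondecreasing in $q_1$, both in (a) and for the criteria in (b). This proves (a) and sufficiency in (b).

For necessity, let $\hat X$ be a first-order improvement of $X$, with each independent of $B$. We claim that

$$S(X+B)=S(X+d)\quad\Longrightarrow\quad S(\hat X+B)=S(\hat X+d).\tag{5.1}$$

Consider the plans $((1,1),0)$ and $((1,0),-d)$ at prices $(X,B)$. If (5.1) fails, they are tied before the change and one of them is strictly worse after it. Lower the cost of that plan slightly, and then raise its first output by a sufficiently small amount. By continuity it is strictly better before the change and still strictly worse after it. This is a paradox, so (5.1) holds.

Taking $X=0$, $d=S(B)$ and $\hat X$ a positive constant gives shift additivity. Taking $X=\min W$, $\hat X=W$ and $d=S(B)$ then gives additivity. So $S=S_\mu$ by Theorem A.

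Next suppose that $0\le q<\tilde q$ and

$$S(\tilde q\hat Z)-S(q\hat Z)<c<S(\tilde qZ)-S(qZ)$$

for a first-order improvement $\hat Z$ of $Z$. The plans $((q,0),0)$ and $((\tilde q,0),c)$ would give a paradox. Hence $M_1$ respects first-order improvements, and $T$ is convex by Lemma 1.

The CE $-S(-Z)$ has the reflected measure, and its marginal functional $-M_1(-Z)$ also respects first-order improvements. So the reflected measure has a convex tail too. Applying the construction after (2.4) on each half-line gives $\nu$. □

**EXAMPLE 1.** Take Sandmo's firm [17], with one product, a nondegenerate price $P$ and a differentiable, strictly convex cost $c(\cdot)$. For $S=A_\alpha$ with $0<\alpha<\infty$, an interior optimum satisfies

$$c'(q)=K_{\alpha q}(P).$$

Marginal cost thus equals a certainty equivalent of the price. Production starts if and only if $EP>c'(0)$. Output is lower than under certainty, and does not depend on the fixed cost. A profits tax at rate $t$ replaces $\alpha$ by $(1-t)\alpha$, and so raises output. These are the conclusions obtained for the OCE in [2, §4], and they now hold together with the law of supply.

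**EXAMPLE 2.** In the inventory model of [2, §7], the random part of the cost is $(k/Q+c)D$. Here $D$ is demand, $Q$ is the order quantity, and $k,c>0$. Regard $k/Q+c$ as an output sold at the price $-D$, and apply Theorem 3(a) on any compact set of policies with $Q>0$. For an ACE, neither a stochastically larger nor a riskier demand lowers the order quantity.

## 6. ONE RISKY AND ONE SAFE ASSET: THE ARROW MODEL

A **gamble** is an excess return $X$ with $EX>0$ and $P(X<0)>0$. Its **Aumann–Serrano riskiness** $R(X)$ is the unique positive number with $Ee^{-X/R(X)}=1$, [1]. For a shift additive criterion initial wealth is irrelevant, and the investor solves

$$\max_{a\ge0}S(aX).\tag{6.1}$$

For $0<\lambda<1$, the **dilution** $X_\lambda$ is distributed as $X$ with probability $\lambda$, and is $0$ otherwise. Every EU investor has the same demand for $X_\lambda$ as for $X$, since the two objectives differ by a positive affine transformation.

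**THEOREM 4.** *(a) Let $S$ be an ACE. Suppose that, for one gamble $X$ and one $\lambda\in(0,1)$, some $a>0$ solves (6.1) for both $X$ and $X_\lambda$. Then $S=A_\alpha$ with $0<\alpha<\infty$.*

*(b) For such $A_\alpha$ and every gamble $X$, the unique solution of (6.1) is*

$$a^*=\frac1{\alpha R(X)}.\tag{6.2}$$

*It is also the unique maximizer of $EU(aX)$ for the strictly concave, increasing utility with $U'(x)=\int_0^1e^{-\alpha sx}\,ds$.*

**PROOF.** (a) By (3.2), the two optimality conditions are

$$\int K_{a\alpha}(X)\,\nu(d\alpha)=0=\int K_{a\alpha}(X_\lambda)\,\nu(d\alpha).\tag{6.3}$$

For $0<\theta<\infty$, strict concavity of the logarithm gives

$$K_\theta(X_\lambda)=-\frac1\theta\log\big(\lambda Ee^{-\theta X}+1-\lambda\big)\le\lambda K_\theta(X),$$

with equality only for $\theta=1/R(X)$. At $\theta=0$ there is equality. At $\theta=\infty$ the inequality is strict, because $\min X_\lambda=\min X<0$.

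By (6.3), $\nu$ is therefore carried by the two points $0$ and $1/(aR(X))$. The first equation in (6.3) then reads $\nu(\{0\})EX=0$. So $\nu$ is the point mass at $1/(aR(X))$.

(b) The derivative of $A_\alpha(aX)$ is $K_{a\alpha}(X)$. It is strictly decreasing in $a$ and vanishes at (6.2). The derivative of the strictly concave function $EU(aX)$ is $(1-Ee^{-\alpha aX})/(\alpha a)$, which vanishes at the same point. □

By part (b), $A_\alpha$ keeps every prediction about the dependence of demand on the distribution of $X$ that is common to all risk-averse EU investors. By part (a) and Theorem 1, no other paradox-free criterion does so.

The OCE, in contrast, has paradoxes already when one of the two assets is safe. The proof is in Appendix A.

**PROPOSITION 1.** *Let $U:\mathbb R\to\mathbb R$ be increasing, strictly concave and twice continuously differentiable, with $U(0)=0$ and $U'(0)=1$. Then the OCE (1.1) has a first-order paradox in (1.2) with $Y=0$ and three-point $X,\hat X$.*

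## 7. THE SIZE OF THE PARADOX

For an additive, risk-averse criterion, the worst possible fall in demand is determined exactly by the tail and its convex minorant.

**THEOREM 5.** *Let $\mu$ be carried by $[0,\infty]$, let $0<r\le1$, and consider $\max_{0\le a\le1}S_\mu(aX)$. The following are equivalent.*

*(a) For every $X$ and every first-order improvement $\hat X$, there are optimal shares $a,\hat a$ with $\hat a\ge ra$.*

*(b) $T(b/r)\le T_*(b)$ for all $b>0$.*

*The equivalence also holds with risk reductions or Laplace improvements in (a).*

**PROOF.** Assume (b), and let $a$ be optimal for $X$. The case $a=0$ is trivial. If $a>0$, then $M_a(X)\ge0$. Lemma 1, applied to $aX$ and $a\hat X$, gives $M_{ra}(\hat X)\ge0$. By concavity some optimal $\hat a$ is at least $ra$.

If (b) fails, Lemma 1 provides an improvement of the required kind with $M_r(\hat Z)<\pi<M_1(Z)$ for some $\pi$. For $X=Z-\pi$ the only optimal share is $1$. For $\hat X=\hat Z-\pi$ all optimal shares are below $r$. □

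**EXAMPLE 3.** Let $S=(1-\epsilon)A_1+\epsilon K_1$ with $0\le\epsilon\le1$. Here $T(b)=1-(1-\epsilon)b$ for $b<1$ and $T(b)=0$ otherwise, so $T_*(b)=(1-b)_+$. Condition (b) holds exactly when $r\le1-\epsilon$. An improvement can therefore remove any fraction of the holding below $\epsilon$, and no more than $\epsilon$. For exponential utility, $\epsilon=1$, it can take the share from $1$ to nearly $0$.

Finally, Theorem 1(c) is stable among shift additive criteria. If an improvement can lower the ratio of the two holdings by only a bounded factor, then the criterion agrees with an ACE up to a bounded rescaling of the stakes. The proof is in Appendix B.

**THEOREM 6.** *Let $S$ be a diversifying, shift additive CE, let $\ell=1$ in (1.2), and let $0<r\le1$. Suppose that, for all independent returns and every first-order improvement, there are optimal shares $a,\hat a$ with*

$$\hat a(1-a)\ge r\,a(1-\hat a).\tag{7.1}$$

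*Then there is an ACE $S^*$ such that*

$$r\,S(Z/r)\le S^*(Z)\le r^{-2}S(r^2Z)\qquad\text{for all }Z.\tag{7.2}$$

If $S$ is positively homogeneous, (7.2) says that $S=S^*$. So for the coherent criteria excluded in Remark (a) of §4, an improvement can lower the ratio of the holdings by an arbitrarily large factor.

## REFERENCES

[1] R.J. Aumann and R. Serrano, "An economic index of riskiness", *J. Polit. Econ.* **116** (2008), 810–836.

[2] A. Ben-Tal and A. Ben-Israel, "Optimized certainty equivalents for decisions under uncertainty", Research Report CCS 556, Center for Cybernetic Studies, The University of Texas at Austin, 1986.

[3] A. Ben-Tal and M. Teboulle, "Expected utility, penalty functions, and duality in stochastic nonlinear programming", *Management Sci.* **32** (1986), 1445–1466.

[4] C. Blier-Wong, J.-G. Lauzier and Z. Van Oosten, "An axiomatic foundation for optimized certainty equivalents", arXiv:2611.22119, 2026.

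[5] M.M. Day, "Amenable semigroups", *Illinois J. Math.* **1** (1957), 509–544.

[6] P.C. Fishburn and R.B. Porter, "Optimal portfolios with one safe and one risky asset: Effects of changes in rate of return and risk", *Management Sci.* **22** (1976), 1064–1073.

[7] C. Gollier, "The comparative statics of changes in risk revisited", *J. Econ. Theory* **66** (1995), 522–535.

[8] M.J. Goovaerts, R. Kaas, R.J.A. Laeven and Q. Tang, "A comonotonic image of independence for additive risk measures", *Insurance Math. Econom.* **35** (2004), 581–594.

[9] J. Hadar and T.K. Seo, "The effects of shifts in a return distribution on optimal portfolios", *Internat. Econ. Rev.* **31** (1990), 721–736.

[10] "Inverse comparative statics", arXiv:2612.26926, 2026.

[11] M. Landsberger and I. Meilijson, "Demand for risky financial assets: A portfolio analysis", *J. Econ. Theory* **50** (1990), 204–213.

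[12] M.J. Machina, "Comparative statics and non-expected utility preferences", *J. Econ. Theory* **47** (1989), 393–405.

[13] X. Mu, L. Pomatto, P. Strack and O. Tamuz, "Monotone additive statistics", *Econometrica* **92** (2024), 995–1031; arXiv:2102.00618.

[14] J.W. Pratt, "Risk aversion in the small and in the large", *Econometrica* **32** (1964), 122–136.

[15] J. Quiggin, "Comparative statics for rank-dependent expected utility theory", *J. Risk Uncertainty* **4** (1991), 339–350.

[16] M. Rothschild and J.E. Stiglitz, "Increasing risk II: Its economic consequences", *J. Econ. Theory* **3** (1971), 66–84.

[17] A. Sandmo, "On the theory of the competitive firm under price uncertainty", *Amer. Econ. Rev.* **61** (1971), 65–73.

## APPENDIX A. PROOF OF PROPOSITION 1

By the envelope theorem (see [2, (4.10)]), the derivative of $S_U(qZ)$ at $q=1$ is

$$M(Z)=E\{ZU'(Z-z)\},\qquad\text{where } EU'(Z-z)=1.$$

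The points where $U''<0$ are dense. Choose such a point $x>0$, and then such a point $y<0$ so far to the left that

$$U'(x)+U''(x)(x-y)<0.\tag{A.1}$$

Since $\int_0^\infty|U''|\le1$, there are $v_n\to\infty$ with $v_nU''(v_n)\to0$.

Let $Z_n$ take the values $y,x,v_n$ with probabilities $p_n$, $1/n$ and $1-p_n-1/n$, where $p_n$ is determined by $EU'(Z_n)=1$. Then

$$p_n\to\frac{1-U'(\infty)}{U'(y)-U'(\infty)}\in(0,1).$$

So $Z_n$ is well defined for large $n$, it has $z=0$, and

$$m_n:=\frac{E\{Z_nU''(Z_n)\}}{EU''(Z_n)}\to y.$$

Now vary the outcome $x$, keeping the probabilities fixed. Implicit differentiation gives $\partial z/\partial x=U''(x)/(nEU''(Z_n))$, and therefore

$$\frac{\partial M(Z_n)}{\partial x}=\frac1n\big[U'(x)+U''(x)(x-m_n)\big].$$

By (A.1) this is negative for large $n$. Raising the outcome $x$ slightly is thus a first-order improvement that lowers $M$. Since $S_U$ is concave and shift additive, (4.4) gives a paradox. □

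## APPENDIX B. PROOF OF THEOREM 6

Use the notation of Step 2 in §4. Let $0<t<r\hat t$, and suppose that the derivatives exist and satisfy $f_W'(t)<\pi<f_{\hat W}'(\hat t)$. By Lemma 2, for small $\eta>0$ all optima for the assets (4.3) have $u<t$ and $\hat u>\hat t$. Then $\hat a<a$ and $1-a<r(1-\hat a)$, contrary to (7.1). Letting $\hat t$ decrease to $t/r$, we obtain

$$f_{\hat W}'(t/r)\le f_W'(t)\qquad\text{for almost all }t>0.$$

Apply this to the pairs $(W,\max W)$ and $(\min W,W)$. It gives $f_0'(t/r)\le f_W'(t)\le f_0'(rt)$ almost everywhere, where $f_0(u)=S(uB)$. Integration over $[0,1]$ gives

$$rS(B/r)\le S(W+B)-S(W)\le r^{-1}S(rB)\tag{B.1}$$

for independent $W,B$.

Next let $\hat B$ be a first-order improvement of $B$, with each independent of $W$. Put $g(u)=S(W+uB)$ and $\hat g(u)=S(W+u\hat B)$. Suppose that $0<\hat t<rt$ and $\hat g'(\hat t)<\pi<g'(t)$. Take

$$X=(B-\pi)/\eta,\qquad \hat X=(\hat B-\pi)/\eta,\qquad Y=W,\qquad a=\eta u.$$

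For small $\eta>0$, Lemma 2 gives $\hat a<ra$ for all optimal shares, again contrary to (7.1). Hence $\hat g'(rt)\ge g'(t)$ almost everywhere. That is,

$$r^{-1}S(W+ru\hat B)-S(W+uB)\quad\text{is nondecreasing in }u\ge0.\tag{B.2}$$

We now average over $W$ with an invariant mean, a device familiar from the Hyers–Ulam stability theory of functional equations. Distributions with bounded support form a commutative semigroup under convolution. Every commutative semigroup has an invariant mean [5]: a positive linear functional $\mathfrak m$ on its bounded functions that fixes constants and is invariant under translation. Define

$$\Phi(Z)=\mathfrak m\big(W\mapsto S(W+Z)-S(W)\big),$$

with $W$ independent of $Z$. The averaged function lies between $\min Z$ and $\max Z$, and $\Phi$ satisfies (C1). It is additive, by invariance and the identity

$$S(W+Z_1+Z_2)-S(W)=[S(W+Z_1+Z_2)-S(W+Z_1)]+[S(W+Z_1)-S(W)].$$

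By (B.1) and (2.1),

$$rS(Z/r)\le\Phi(Z)\le r^{-1}S(rZ)\le EZ.\tag{B.3}$$

So $\Phi=S_\mu$ with $\mu$ on $[0,\infty]$, by Theorem A and (2.2).

By (B.2), the function $r^{-1}\Phi(ru\hat B)-\Phi(uB)$ is nondecreasing in $u$. Differentiating at $u=1$ gives condition (c) of Lemma 1, and hence $T(\cdot/r)\le T_*\le T$.

Let $S^*=S_{\mu_*}$, which is an ACE. Since $K_\theta$ is nonincreasing in $\theta$, these inequalities between tails give

$$\Phi(Z)\le S^*(Z)\le\int K_{r\theta}(Z)\,\mu(d\theta)=r^{-1}\Phi(rZ).$$

Combining this with (B.3), applied to $Z$ and to $rZ$, proves (7.2). □
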